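\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\tT}{\widetilde{\mathcal{T}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Qs}{\Theta^\star}
\newcommand{\Qh}{\widehat{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Act}{\mathcal{U}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title[Variance-Reduced Cascade Q-learning Revisited]{Variance-Reduced Cascade Q-learning Revisited:\\ Short Proofs and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the main theorem of Boveiri and Mohajerin Esfahani on Variance-Reduced Cascade Q-learning (VRCQ), which asserts geometric convergence in the $\ell_\infty$-norm with epochs of length of order $(1-\gamma)^{-2}$. The theorem is false in its stated generality: it fails on a Markov decision process (MDP) with three states and two actions. For a single action we give a short proof, with the original algorithm and constants, by writing the error of an epoch as a transient plus one martingale in reversed time. The same argument proves the instance-optimality theorem for VRCQ with smaller constants. For arbitrary MDPs we recover geometric convergence and minimax optimality by replacing the inner loop with a one-line recursion and adding a short warm start.
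\end{abstract}
\maketitle

\section{Introduction}

A basic task in reinforcement learning is to estimate the optimal Q-function of a $\gamma$-discounted Markov decision process (MDP) from simulated transitions. Model-based methods attain the minimax sample complexity by solving an empirical MDP~\cite{AMK13}. Model-free methods store only a few Q-functions, and they reach the same rate by working in epochs and recentering their updates at the start of each one~\cite{SWW18,Wai19a}. The inner loops of these schemes take order $(1-\gamma)^{-3}$ samples, and the instance-optimal bounds of~\cite{KPR21} inherit this cost.

Boveiri and Mohajerin Esfahani~\cite{BM24} designed Variance-Reduced Cascade Q-learning (VRCQ, Algorithm~\ref{alg:vrcq}) to lower the cost to $(1-\gamma)^{-2}$. Their main theorem~\cite[Theorem~1]{BM24} asserts that VRCQ converges geometrically with epochs of that length, and their minimax and instance-dependent results build on the same analysis. The proof uses a two-dimensional sandwich inequality and moment generating function recursions for four auxiliary noise processes.

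Our aim is a simpler proof. \emph{We do not prove the theorem in its stated generality, because it is false with two actions.} We prove it as stated for one action, and we prove its conclusions for all MDPs after a change to the algorithm. The only outside tools are standard forms of the Azuma--Hoeffding and Bernstein inequalities.

\subsection*{Main Contributions and Connection to Prior Work}
Table~\ref{tab} gives an overview.

(i) \textbf{A short proof for one action.} When $|\Act|=1$, the error after an epoch of VRCQ is exactly a transient plus a martingale, provided the samples are read from last to first. Its increments are bounded in advance, so no estimate of the individual iterates is needed. This gives~\cite[Theorem~1]{BM24} for one action (Theorem~\ref{thm:one}) and the instance-optimality theorem~\cite[Theorem~3]{BM24} (Theorem~\ref{thm:inst}). Expanding linear stochastic approximation in products of random matrices is classical; see, e.g.,~\cite{LS18}. The closest argument we know is that of Peng~\cite{Pen26}, who analyzes asynchronous temporal difference (TD) learning by propagating errors through the sampled matrices in reversed time. The comparison with the fixed point of the recentered operator comes from~\cite{Wai19a,KPR21}.

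(ii) \textbf{A counterexample for two actions.} On a fixed MDP with $\|\Qs\|_\infty=1$, the expected error of VRCQ after any fixed number of epochs of the prescribed length is at least of order $(1-\gamma)^{-1/2}$ (Proposition~\ref{prop:counter}). The mechanism is known for ordinary Q-learning: tied actions create a bias of the order of the square root of the step size~\cite{ZHCX24}. We show that the cascade does not remove this bias.

(iii) \textbf{A repair for arbitrary MDPs.} A modified algorithm satisfies both conclusions of~\cite[Theorem~1]{BM24} with the same epoch sizes (Theorem~\ref{thm:all}), and it is minimax optimal (Proposition~\ref{prop:minimax}). It uses the recursive variance reduction of~\cite{NLST17}. Epochs of order $(1-\gamma)^{-2}$ are not new: Jin, Karmarkar, Sidford and Wang~\cite{JKSW24} obtained them, up to logarithms, by combining recursive variance reduction with truncation. Lee, Bravo and Cominetti~\cite{LBC25} and Diakonikolas~\cite{Dia26} combine it with Halpern iteration. Our warm start raises the contraction factor gradually, an idea found in~\cite{JGZB24,Dia26}. What we add is an inner loop without truncation, minibatches or anchoring, whose analysis is one telescoping sum.

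\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Claim in~\cite{BM24} & VRCQ & Modified algorithm\\
\hline
Theorem 1, one action & true (Theorem~\ref{thm:one}) & true (Theorem~\ref{thm:all})\\
Theorem 1, all MDPs & false (Proposition~\ref{prop:counter}) & true (Theorem~\ref{thm:all})\\
Minimax optimality & not decided here & true (Proposition~\ref{prop:minimax})\\
Theorem 3, instance optimality & true (Theorem~\ref{thm:inst}) & not considered\\
\hline
\end{tabular}
\medskip
\caption{Status of the guarantees.}\label{tab}
\end{table}

Section~\ref{sec:setting} describes the model and the claim under study. Section~\ref{sec:results} states our results, and Section~\ref{sec:conclusion} lists two open questions. The proofs are in Section~\ref{sec:proofs} and the appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the $\ell_\infty$-norm of a vector and for the induced norm of a matrix. The span $\|\cdot\|_{\mathrm{span}}$ of a vector is its largest entry minus its smallest. Inequalities, products and absolute values of vectors are entrywise. A random variable $X$ is $s$-sub-Gaussian if $\E e^{tX}\le e^{s^2t^2/2}$ for all real $t$. The effective horizon is $h:=(1-\gamma)^{-1}$.

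\section{Setting and Problem Description}\label{sec:setting}

Consider an MDP with finite state set $\X$, finite action set $\Act$, reward $r$ and discount factor $\gamma\in(0,1)$. We regard Q-functions as vectors in $\mathbb{R}^D$, where $D=|\X||\Act|$. One \emph{sample} consists of a successor state $x_n(x,u)$ and a reward $\hat r_n(x,u)$ for every pair $(x,u)$. All these variables are independent, and $\hat r_n(x,u)-r(x,u)$ is $\sigma_r$-sub-Gaussian. The empirical and population Bellman operators are
\[
\hT_n(\Theta)(x,u)=\hat r_n(x,u)+\gamma\max_{u'}\Theta\big(x_n(x,u),u'\big),\qquad \T(\Theta)=\E\,\hT_n(\Theta).
\]
Both are $\gamma$-contractions, and the optimal Q-function $\Qs$ is the fixed point of $\T$. We put $b:=\|\Qs\|+\sigma_r$. When $|\Act|=1$, we have $\hT_n(\Theta)=\hat r_n+\gamma\hP_n\Theta$ with i.i.d.\ stochastic matrices $\hP_n$ of mean $P$, and $G:=(I-\gamma P)^{-1}$ has norm $h$.

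Algorithm~\ref{alg:vrcq} recalls VRCQ. Every recentering batch and every inner step uses fresh samples.

\begin{algorithm}[h]
\caption{VRCQ~\cite{BM24}}\label{alg:vrcq}
\begin{algorithmic}
\For{$m=0,\dots,M-1$}
\State $\tT=$ the average of $N_\T(m)$ empirical Bellman operators
\State $Y_1=Z_1=\Theta_m$, \quad $\lambda=N_e(m)^{-1/2}$
\For{$n=1,\dots,N_e(m)$}
\State $Y_{n+1}=(1-\lambda)Y_n+\lambda Z_n$
\State $Z_{n+1}=(1-\lambda)Z_n+\lambda F_n$, where $F_n=\hT_n(Y_{n+1})-\hT_n(\Theta_m)+\tT(\Theta_m)$
\EndFor
\State $\Theta_{m+1}=\frac1{N_e(m)}\sum_{n=1}^{N_e(m)}Y_{n+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix a rate $\phi\in(0,1)$ and a confidence level $\delta\in(0,1)$. We consider sample sizes with
\begin{equation}\label{eq:par}
N_\T(m)\ge\frac{32Lh^2}{\phi^{2m+2}},\qquad N_e(m)\ge\frac{169Lh^2}{\phi^2(2-\phi^m)^2},
\end{equation}
and two guarantees, each with its own value of $L$:
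\begin{enumerate}
\item[(a)] with $L=\log(2D)$, we have $\E\|\Theta_M-\Qs\|\le\phi^Mb$;
\item[(b)] with $L=\log(10MD/\delta)$, we have $\|\Theta_M-\Qs\|\le\phi^Mb$ with probability at least $1-\delta$.
\end{enumerate}
Theorem~1 of~\cite{BM24} claims (a) and (b) for VRCQ started at $\Theta_0=0$ on every MDP. Its version of (b) asks for longer epochs, since it replaces $169L$ in~\eqref{eq:par} by the larger number
\begin{equation}\label{eq:parb}
338\log\frac{1690MDh^2}{\phi^2(2-\phi^m)^2\delta}.
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Geometric Convergence of VRCQ: One Action Versus Two}

With a single action, the claim holds with its original constants.

\begin{theorem}[Geometric convergence for one action]\label{thm:one}
Let $|\Act|=1$, and run Algorithm~\ref{alg:vrcq} from $\Theta_0=0$ with sample sizes satisfying~\eqref{eq:par}. Then \textup{(a)} and \textup{(b)} hold.
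\end{theorem}

\begin{remark}[The cascade is not needed]
The proof uses only that each iterate is a fixed convex combination of $\Theta_m$ and past inputs $F_k$, with mean delay at most $2/\lambda$. It applies unchanged if $Y_{n+1}=Z_n$, which is recentered TD learning with iterate averaging.
\end{remark}

Now let $\X=\{-1,0,1\}$, $\Act=\{1,2\}$, $r(x,u)=x$ and $\sigma_r=0$. Under either action, state $0$ moves to $1$ or $-1$ with equal probability, and the states $\pm1$ move to $0$. Then $\Qs(x,u)=x$, so $b=1$ for every $\gamma$.

\begin{proposition}[Failure for two actions]\label{prop:counter}
On this MDP, let $\gamma\ge1/2$ and $M\ge1$, and run Algorithm~\ref{alg:vrcq} from $\Theta_0=0$ with sample sizes satisfying~\eqref{eq:par}. Then
\begin{equation}\label{eq:lower}
\E\|\Theta_M-\Qs\|\ \ge\ \frac{h}{1600\,N_e(0)^{1/4}}\prod_{m=1}^{M-1}\frac{h}{2\sqrt{N_e(m)}}.
\end{equation}
Consequently, both parts of~\cite[Theorem~1]{BM24} are false.
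\end{proposition}

\begin{remark}[Where the original argument fails]\label{rem:gap}
The proof of~\cite[Lemma~2]{BM24} passes noise of variance $\sigma^2$ through the two filters and assigns the result the variance proxy $\lambda^2\sigma^2$. Its induction step uses the same proxy for the once-filtered noise, for which only $\lambda\sigma^2$ has been shown. With the weights $w_j$ of~\eqref{eq:filter} below, the true stationary variance is $\sigma^2\sum_jw_j^2\sim\lambda\sigma^2/4$. This gap is present for one action too, and we know of no earlier valid proof in that case. Taking $M=1$ and $N_e(0)\to\infty$ in~\eqref{eq:lower} also refutes the $N_e^{-1/2}$ rate of~\cite[Proposition~1]{BM24}.
\end{remark}

\subsection{A Modified Inner Loop for Arbitrary MDPs}

Algorithm~\ref{alg:new} feeds the estimated Bellman residual into the iteration in $N_e$ equal installments. Consecutive iterates then stay close, and the noise of a step scales with their distance. The warm start runs the same routine at the horizons $h_j:=2^{-j}h$, that is, with discount factors $\gamma_j:=1-1/h_j$. Let $J$ be the largest integer with $h_J>1$.

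\begin{algorithm}[h]
\caption{Modified algorithm}\label{alg:new}
\begin{algorithmic}
\Function{Epoch}{$\Theta,\gamma',N_\T,N_e$} \Comment{operators use the discount factor $\gamma'$}
\State $g=\tT(\Theta)-\Theta$, where $\tT$ averages $N_\T$ empirical Bellman operators
\State $Y_0=Y_1=\Theta$
\State $Y_{n+1}=Y_n+\hT_n(Y_n)-\hT_n(Y_{n-1})+g/N_e$ \quad for $n=1,\dots,N_e$
\State \Return $Y_{N_e+1}$
\EndFunction
\State $\Theta_0\gets0$
\State $\Theta_0\gets\textsc{Epoch}(\Theta_0,\gamma_j,n_j,n_j)$ with $n_j=\lceil200(j+1)Lh_j^2\rceil$, \quad for $j=J,\dots,0$
\State $\Theta_{m+1}=\textsc{Epoch}(\Theta_m,\gamma,N_\T(m),N_e(m))$ \quad for $m=0,\dots,M-1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Geometric convergence for every MDP]\label{thm:all}
On any MDP, Algorithm~\ref{alg:new} with sample sizes satisfying~\eqref{eq:par} achieves \textup{(a)} and \textup{(b)}. Its warm start uses at most $720Lh^2$ samples, which is less than four times the cost of the first epoch.
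\end{theorem}

Like VRCQ, this algorithm needs $O(D)$ memory and no knowledge of $\|\Qs\|$ or $\sigma_r$.

\subsection{Global Minimax Analysis}

One additional long epoch gives the optimal worst-case rate.

\begin{proposition}[Minimax optimality of the modified algorithm]\label{prop:minimax}
Let $\sigma_r=0$, $\|r\|\le r_{\max}$ and $0<\epsilon\le r_{\max}$. Run Algorithm~\ref{alg:new} with $\phi=\frac12$, $M=\lceil\frac12\log_2h\rceil$, $L=\log(10MD/\delta)$ and the smallest sample sizes allowed by~\eqref{eq:par}. Then run one more epoch with $N_\T=N_e=\lceil200Lh^3r_{\max}^2/\epsilon^2\rceil$. The result is within $\epsilon$ of $\Qs$ with probability at least $1-2\delta$, and the total number of samples is $O(Lh^3r_{\max}^2/\epsilon^2)$.
\end{proposition}

Apart from the factor $M$ inside the logarithm, this is the order of the lower bound in~\cite{AMK13}.

\subsection{Instance-Dependent Analysis of VRCQ for One Action}

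We return to the original algorithm with $|\Act|=1$. The local minimax lower bound of~\cite{KPR21} for $N$ samples is of order $(\rho+\gamma v)/\sqrt N$, where
\[
v^2:=\max_i\operatorname{Var}\big((G\hP_1\Qs)_i\big),\qquad \rho^2:=\sigma_r^2\max_i\sum_jG_{ij}^2.
\]

\begin{theorem}[Instance optimality of VRCQ]\label{thm:inst}
Let $|\Act|=1$, $L=\log(2D)$ and $\phi\in(\frac58,1)$. Let $N$ be large enough that
\[
\theta:=8h\sqrt{\frac{\gamma L}{(1-\phi^2)N}}<1,
\]
and put $M=\lceil\log_{1/\phi}(1/\theta)\rceil$. Run Algorithm~\ref{alg:vrcq} from any $\Theta_0$ with sample sizes satisfying~\eqref{eq:par}, in which the bound on $N_\T(m)$ may be multiplied by $\gamma$. Then
\[
\E\|\Theta_M-\Qs\|\le\theta^{1+\log_{1/\phi}(8/5)}\|\Theta_0-\Qs\|
+\frac{hL\|\Qs\|_{\mathrm{span}}}{(1-\frac5{8\phi})(1-\phi^2)N}
+8(\rho+\gamma v)\sqrt{\frac{L}{(1-\phi^2)N}}.
\]
\end{theorem}

\begin{remark}[Comparison with the original bound]
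In place of our constants $\frac85$, $(1-\frac5{8\phi})^{-1}$ and $8$, Theorem~3 of~\cite{BM24} has $\frac9{6+\phi}$, $2(\frac43-\frac1\phi)^{-1}$ and $13$. It implicitly assumes $\phi>\frac34$, so that the middle constant is positive. In that range each of our three terms is at most its counterpart.
\end{remark}

\begin{remark}[Sample count]
Take the smallest sample sizes allowed in Theorem~\ref{thm:inst} and ignore rounding, as in~\cite{BM24}. Recentering uses at most $N_\T(M-1)/(1-\phi^2)=N/2$ samples. Since $M\le\log(\theta^{-2})/(1-\phi^2)$, the inner loops use at most
\[
MN_e(0)\le\frac{169}{64\gamma\phi^2}\,\theta^2\log(\theta^{-2})\,N.
\]
For $\gamma\ge\frac12$ and $\phi\ge\frac34$, this is below $N/2$ once $\theta\le\frac1{10}$, that is, once $N\ge6400\gamma Lh^2/(1-\phi^2)$. A threshold proportional to $\gamma$ requires some lower bound on $\gamma$, because the first epoch always costs at least $169L$ samples.
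\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

For policy evaluation, the guarantees of VRCQ follow from one reversed-time martingale. With several actions its geometric convergence theorem fails, and a recursive inner loop restores the conclusion. We leave two questions open.

(i) \textbf{Minimax optimality of the original algorithm.} Proposition~\ref{prop:counter} is informative when $M$ is fixed and $\gamma\to1$. It does not exclude that VRCQ recovers after order $\log h$ epochs. The existing proof of~\cite[Proposition~2]{BM24}, however, rests on the lemma discussed in Remark~\ref{rem:gap}.

(ii) \textbf{Instance-dependent bounds with several actions.} We do not know whether a variant of Algorithm~\ref{alg:new} is instance optimal with order $Lh^2$ samples.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminaries}

We quote the following textbook facts; see~\cite[Chapter~2]{BLM13} and~\cite[Chapter~2]{Wai19b}.

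\begin{lemma}\label{lem:conc}
Let all random vectors take values in $\mathbb{R}^D$, and let $L\ge\log(2D)$.
\begin{enumerate}
\item[(i)] If $X_1,\dots,X_N$ are adapted to a filtration $(\mathcal F_k)$ and $\|X_k\|\le c$, then the entries of $\frac1N\sum_k(X_k-\E[X_k\mid\mathcal F_{k-1}])$ are $c/\sqrt N$-sub-Gaussian.
\item[(ii)] If the entries of $X$ are $s$-sub-Gaussian, then $\E\|X\|\le s\sqrt{2L}$, and $\|X\|\le s\sqrt{2L}$ with probability at least $1-2De^{-L}$.
\item[(iii)] Let $X$ be the average of $N$ i.i.d.\ centered vectors of norm at most $c$, whose $i$th entries have variance $s_i^2$. Put $\tau_i=s_i\sqrt{2L/N}+cL/(3N)$. Then $\E\|X\|\le\max_i\tau_i$, and $|X|\le\tau$ with probability at least $1-2De^{-L}$.
\end{enumerate}
\end{lemma}

We prove (a) and (b) together. Suppose $V$ is determined by the samples drawn before the current recentering batch or inner loop. We write $U\preceq V$ if, conditionally on those samples, $\E U\le V$ in case (a), and $U\le V$ with probability at least $1-2De^{-L}=1-\delta/(5M)$ in case (b). Let $\langle U\rangle$ denote $\E U$ in case (a). In case (b), let it denote $U$ itself, and work on the event that none of the relations $\preceq$ we invoke fails. In both cases $\langle\cdot\rangle$ is linear and monotone, and $U\preceq V$ implies $\langle U\rangle\le\langle V\rangle$.

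Unrolling the two averaging steps of Algorithm~\ref{alg:vrcq} gives
\begin{equation}\label{eq:filter}
Y_{n+1}=t_n\Theta_m+\sum_{k=1}^{n-1}w_{n-k}F_k,\qquad w_j:=j\lambda^2(1-\lambda)^{j-1},\qquad t_n:=\sum_{j\ge n}w_j,
\end{equation}
where $\sum_{j\ge1}w_j=1$ and $\sum_{n\ge1}t_n=\sum_{j\ge1}jw_j=2/\lambda-1$.

Consider an epoch of either algorithm, with input $\Theta$ and output $\Theta^+$. Let $\xi:=\tT(\Theta)-\T(\Theta)$ be its recentering error, and let $\Qh$ be the fixed point of $\T(\cdot)+\xi$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:vrcq}
If $|\Act|=1$, an epoch of Algorithm~\ref{alg:vrcq} satisfies
\[
\|\Theta^+-\Qh\|\preceq\frac{h(2+\sqrt{2L})}{\sqrt{N_e}}\,\|\Theta-\Qh\|.
\]
The term $\sqrt{2L}$ can be omitted when $D=1$.
\end{lemma}

\begin{lemma}\label{lem:new}
On any MDP, an epoch of Algorithm~\ref{alg:new} with discount factor $\gamma$ satisfies
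\[
\|\T(\Theta^+)+\xi-\Theta^+\|\preceq a\|g\|,\qquad a:=h\Big(\frac1{N_e}+\sqrt{\frac{2L}{N_e}}\Big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:one}}

By~\eqref{eq:par}, the factor in Lemma~\ref{lem:vrcq} is at most $a_m:=\phi(2-\phi^m)/4\le\frac12$. Indeed, $2+\sqrt{2L}\le\frac{13}4\sqrt L$ when $D\ge2$, and $2\le\frac{13}4\sqrt L$ when $D=1$.

Let $\widetilde P$ be the average transition matrix of the recentering batch in epoch $m$. Then
\[
\Qh-\Qs=G\xi=\gamma G(\widetilde P-P)(\Theta_m-\Qs)+\zeta_m,\qquad \zeta_m:=G\big(\tT(\Qs)-\Qs\big).
\]
Lemma~\ref{lem:conc}(i)--(ii) and~\eqref{eq:par} bound the first term:
\begin{equation}\label{eq:recenter}
\|\gamma G(\widetilde P-P)(\Theta_m-\Qs)\|\preceq\gamma h\sqrt{\frac{2L}{N_\T(m)}}\,\|\Theta_m-\Qs\|\le\frac{\phi^{m+1}}4\|\Theta_m-\Qs\|.
\end{equation}
Put $e_m:=\av{\|\Theta_m-\Qs\|}$. Lemma~\ref{lem:vrcq} and the triangle inequality give
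\begin{equation}\label{eq:rec}
e_{m+1}\le a_me_m+(1+a_m)\av{\|\Qh-\Qs\|}\le\tfrac58\phi\,e_m+\tfrac32\av{\|\zeta_m\|},
\end{equation}
because $a_m+\frac38\phi^{m+1}=\frac12\phi+\frac18\phi^{m+1}\le\frac58\phi$.

The entries of $\zeta_m$ are $hb/\sqrt{N_\T(m)}$-sub-Gaussian, so $\|\zeta_m\|\preceq\phi^{m+1}b/4$. Hence $e_{m+1}\le\frac58\phi e_m+\frac38\phi^{m+1}b$. Since $e_0\le b$, induction gives $e_M\le\phi^Mb$. We invoked $\preceq$ three times per epoch, so the failure probability in case (b) is at most $3\delta/5$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\mu(\Theta)$ be the mean of $\Theta(x,u)$ when $x$ has the stationary law $(\frac14,\frac12,\frac14)$ and $u$ is uniform. Since $\mu(\Qs)=0$, we have $\|\Theta-\Qs\|\ge\mu(\Theta)$. Stationarity and the identity $\max(p,q)=\frac12(p+q)+\frac12|p-q|$ give
\[
\mu(\T(\Theta))\ge\gamma\mu(\Theta)+\tfrac\gamma4|\Theta(0,1)-\Theta(0,2)|.
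\]
In every epoch $\E F_n=\E\T(Y_{n+1})$. Thus $y_n:=\E\mu(Y_n)$ and $z_n:=\E\mu(Z_n)$ obey
\begin{equation}\label{eq:scalar}
y_{n+1}=(1-\lambda)y_n+\lambda z_n,\qquad z_{n+1}\ge(1-\lambda)z_n+\lambda\gamma y_{n+1}+\tfrac{\lambda\gamma}4\E|S_n|,
\end{equation}
where $S_n:=Y_{n+1}(0,1)-Y_{n+1}(0,2)$. As $\Theta_0=0$, all $y_n$ and $z_n$ are nonnegative.

\textbf{The gap between the two actions.} Consider the first epoch, and write $N=N_e(0)$. Since $169\log12>400$, we have $\sqrt N\ge20h\ge40$. Here $F_k=\hT_k(Y_{k+1})$, so $F_k(\pm1,u)=\pm1+\gamma\max_{u'}Y_{k+1}(0,u')$. By~\eqref{eq:filter}, the values $Y_{k+1}(1,u)$ and $Y_{k+1}(-1,u)$ do not depend on $u$, and they differ by exactly $2(1-t_k)$. The successors $\varepsilon_{k,u}:=x_k(0,u)$ are independent uniform signs, and~\eqref{eq:filter} now gives
\[
S_n=\gamma\sum_{j=1}^{n-1}w_j(1-t_{n-j})(\varepsilon_{n-j,1}-\varepsilon_{n-j,2}).
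\]
Put $\ell=\lceil4/\lambda\rceil\le5/\lambda$. The $t_n$ decrease and sum to at most $2/\lambda$, so $t_\ell\le\frac12$. By Cauchy--Schwarz, $\sum_{j<\ell}w_j^2\ge1/(4\ell)$. For $n\ge2\ell$ it follows that $\E S_n^2\ge\gamma^2/(8\ell)\ge\gamma^2\lambda/40$. A linear combination of independent signs satisfies $\E S_n^4\le3(\E S_n^2)^2$, so H\"older's inequality gives $\E|S_n|\ge(\E S_n^2/3)^{1/2}$. Therefore
\[
\tfrac\gamma4\E|S_n|\ge\beta:=\sqrt\lambda/176\qquad(2\ell\le n\le N).
\]

\textbf{Accumulation of the bias.} Let $\alpha:=\lambda\beta/(2+\sqrt N/h)$. We claim that
\[
y_{2\ell+j}\ge\alpha(j-1/\lambda),\qquad z_{2\ell+j}\ge\alpha j\qquad(0\le j\le N+1-2\ell).
\]
This is clear for $j=0$. If it holds for $j$, then~\eqref{eq:scalar} gives $y_{2\ell+j+1}\ge\alpha(j+1-1/\lambda)$ and, as $\lambda j\le\sqrt N$,
\[
z_{2\ell+j+1}\ge\alpha j-\alpha\lambda j/h-\alpha+\lambda\beta\ge\alpha(j+1).
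\]
This proves the claim. Since $2\ell+1/\lambda\le10\sqrt N\le N/4$, we get $y_{n+1}\ge\alpha N/4$ for all $n\ge N/2$. Averaging over $n$ and using $\sqrt N\ge20h$,
\[
\E\mu(\Theta_1)\ge\frac{\alpha N}8\ge\frac{\beta h}{9}\ge\frac{h}{1600N^{1/4}}.
\]

\textbf{Later epochs.} In epoch $m\ge1$, write $N=N_e(m)\ge h^2$. By~\eqref{eq:scalar}, $\min(y_{n+1},z_{n+1})\ge(1-\lambda/h)\min(y_n,z_n)$. Hence $y_{n+1}\ge(1-\lambda/h)^{n-1}\E\mu(\Theta_m)$, and
\[
\E\mu(\Theta_{m+1})\ge\frac h{\sqrt N}\big(1-e^{-\sqrt N/h}\big)\E\mu(\Theta_m)\ge\frac h{2\sqrt N}\,\E\mu(\Theta_m).
\]
This proves~\eqref{eq:lower}.

\textbf{Failure of the two claims.} Fix $\phi$ and $M$, take the shortest epochs allowed in (a), and let $\gamma\to1$. The right side of~\eqref{eq:lower} grows like $\sqrt h$, whereas (a) bounds the left side by $\phi^M$.

For (b), take $M=1$, $\delta=1/h$ and the shortest epoch allowed by~\eqref{eq:parb}, so that $N_e(0)=O(h^2\log h)$. All iterates of the first epoch have norm at most $h$. Thus (b) would imply $\E\|\Theta_1-\Qs\|\le\phi+\delta(h+1)\le3$, while the right side of~\eqref{eq:lower} again tends to infinity. \qed

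\subsection{Proof of Theorem~\ref{thm:all}}

Let $R(\Theta):=h\|\T(\Theta)-\Theta\|$. By contraction, $\|\Theta-\Qs\|\le R(\Theta)$. In any epoch, Lemma~\ref{lem:conc}(i)--(ii) gives $h\|\xi\|\preceq a'(\|\Theta\|+\sigma_r)$ with $a':=h\sqrt{2L/N_\T}$. Since $h\|g\|\le R(\Theta)+h\|\xi\|$, Lemma~\ref{lem:new} yields
\begin{equation}\label{eq:res}
\av{R(\Theta^+)}\le a\av{R(\Theta)}+(1+a)\,a'\av{\|\Theta\|+\sigma_r}.
\end{equation}

\textbf{Main epochs.} By~\eqref{eq:par}, $a\le a_m$ and $a'\le\phi^{m+1}/4$. Also $\|\Theta_m\|+\sigma_r\le R(\Theta_m)+b$. As in~\eqref{eq:rec}, we obtain
\[
\av{R(\Theta_{m+1})}\le\tfrac58\phi\av{R(\Theta_m)}+\tfrac38\phi^{m+1}b.
\]
So $\av{R(\Theta_M)}\le\phi^Mb$, provided that the warm start ends with $\av{R(\Theta_0)}\le b$.

\textbf{Warm start.} Let $R_j$ be the analogue of $R$ for the discount factor $\gamma_j$. Changing the discount factor by $\eta$ changes $\T(\Theta)$ by at most $\eta\|\Theta\|$. In particular $R_j(\Qs)\le\|\Qs\|$, so the optimal Q-function for $\gamma_j$ has norm at most $2\|\Qs\|$. Using also $\gamma_{j-1}-\gamma_j=1/h_{j-1}$, we get
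\begin{equation}\label{eq:switch}
\|\Theta\|+\sigma_r\le R_j(\Theta)+2b,\qquad R_{j-1}(\Theta)\le2R_j(\Theta)+\|\Theta\|\qquad(1\le j\le J).
\end{equation}

We claim that the input of stage $j$ satisfies $\av{R_j(\Theta)}\le5b$ and $\av{\|\Theta\|+\sigma_r}\le3b$. For $j=J$ the input is $0$, and $R_J(0)\le2\|r\|\le4\|\Qs\|$. Given the claim for $j$, apply~\eqref{eq:res} with $\gamma_j$ in place of $\gamma$ and $(j+1)L$ in place of $L$. The choice of $n_j$ gives $a'\le\frac1{10}$ and $a\le\frac19$, so the output satisfies
\[
\av{R_j(\Theta^+)}\le\tfrac59b+\tfrac13b\le b.
\]
For $j\ge1$ this and~\eqref{eq:switch} prove the claim for $j-1$. For $j=0$ it is the required bound.

In case (b), the failure probability is at most $\frac{2\delta}5+\sum_{j\ge0}4De^{-(j+1)L}\le\frac{2\delta}5+\frac{4\delta}9<\delta$. The warm start uses $2\sum_jn_j\le404Lh^2\sum_{j\ge0}(j+1)4^{-j}\le720Lh^2$ samples, while the first epoch uses at least $201Lh^2$. \qed

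\subsection{Proof of Proposition~\ref{prop:minimax}}

The sample count follows from $4^M\le4h$. For the error we follow the total variance argument of~\cite{AMK13,Wai19a}. By scaling, assume $r_{\max}=1$. By the preceding proof, with probability at least $1-\delta$ the input $\Theta=\Theta_M$ of the last epoch satisfies $\|\Theta-\Qs\|\le R(\Theta)\le\sqrt h$, and hence $\|\Theta\|\le2h$. Condition on such an input. Let $N$ be the length of the last epoch, and put $s:=\sqrt{2L/N}\le\epsilon/(10h^{3/2})$.

Let $\sigma(\Theta)$ be the vector of standard deviations of $\hT_1(\Theta)$. Outside an event of probability $2\delta/5$, the bound of Lemma~\ref{lem:new} holds and Lemma~\ref{lem:conc}(iii) gives $|\xi|\le s\sigma(\Theta)+hs^2$. Then $\|\xi\|\le3hs\le h^{-1/2}$ and $\|g\|\le2h^{-1/2}$. Since $a\le2hs$, contraction gives
\[
\|\Theta^+-\Qh\|\le ha\|g\|\le4h^{3/2}s.
\]

It remains to bound $\Delta:=\|\Qh-\Qs\|$. Each $Q\in\{\Qs,\Qh\}$ is the optimal Q-function for a reward $r'\in\{r,r+\xi\}$ of norm at most $2$. Let $P_Q$ be the state-action transition matrix of a greedy policy for $Q$, and let $G_Q=(I-\gamma P_Q)^{-1}$. Subtracting the two Bellman equations and using greediness gives
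\[
G_{\Qs}\,\xi\le\Qh-\Qs\le G_{\Qh}\,\xi.
\]
Moreover,
\[
\sigma(Q)^2=\gamma^2P_QQ^2-(Q-r')^2\le2r'Q-(I-\gamma P_Q)Q^2.
\]
Thus $G_Q\sigma(Q)^2\le8h^2$. As $G_Q/h$ is stochastic, Jensen's inequality gives $G_Q\sigma(Q)\le3h^{3/2}$. Finally, $\sigma(\Theta)\le\sigma(Q)+\|\Theta-Q\|\le\sigma(Q)+\sqrt h+\Delta$. Together these bounds yield
\[
\Delta\le s\big(4h^{3/2}+h\Delta\big)+h^2s^2.
\]
Since $hs\le\frac1{10}$, we get $\Delta\le5h^{3/2}s$, and so $\|\Theta^+-\Qs\|\le9h^{3/2}s\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:inst}}

Inequality~\eqref{eq:recenter} remains valid when the bound on $N_\T(m)$ is multiplied by $\gamma$, so~\eqref{eq:rec} holds. Apply Lemma~\ref{lem:conc}(ii) to the reward part of $\zeta_m$, whose entries are $\rho/\sqrt{N_\T(m)}$-sub-Gaussian. Apply Lemma~\ref{lem:conc}(iii) to its transition part, whose summands have norm at most $h\|\Qs\|_{\mathrm{span}}$ and entrywise variance at most $\gamma^2v^2$. This gives
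\[
\E\|\zeta_m\|\le(\rho+\gamma v)\sqrt{\frac{2L}{N_\T(m)}}+\frac{hL\|\Qs\|_{\mathrm{span}}}{3N_\T(m)}.
\]
Because $\phi^M\le\theta$, we have $N_\T(M-1-j)\ge\frac12(1-\phi^2)\phi^{2j}N$. Unrolling~\eqref{eq:rec},
\[
e_M\le\Big(\frac{5\phi}8\Big)^Me_0+\frac{hL\|\Qs\|_{\mathrm{span}}}{(1-\phi^2)N}\sum_{j\ge0}\Big(\frac5{8\phi}\Big)^j+3(\rho+\gamma v)\sqrt{\frac L{(1-\phi^2)N}}\sum_{j\ge0}\Big(\frac58\Big)^j.
\]
Summing the two series and using $(5\phi/8)^M=(\phi^M)^{1+\log_{1/\phi}(8/5)}$ completes the proof. \qed

\appendix
\section{Proofs of the Auxiliary Lemmas}

In both proofs we condition on all samples drawn before the inner loop and write $N=N_e$.

\subsection{Proof of Lemma~\ref{lem:vrcq}}

Put $d=\Theta-\Qh$ and $E_n=Y_{n+1}-\Qh$. Since $\Qh=\tT(\Theta)-\gamma Pd$, equation~\eqref{eq:filter} becomes
\begin{equation}\label{eq:err}
E_n=t_nd+\gamma\sum_{k=1}^{n-1}w_{n-k}\big(\hP_kE_k-(\hP_k-P)d\big).
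\end{equation}
For $k=N,N-1,\dots,1$, define the matrices
\[
B_k:=\sum_{n=k+1}^Nw_{n-k}A_n,\qquad A_k:=I+\gamma B_k\hP_k.
\]
Because $\sum_jw_j=1$ and $1+\gamma h=h$, backward induction gives $\|A_k\|,\|B_k\|\le h$. Multiply~\eqref{eq:err} by $A_n$ and sum over $n\le N$. On the right side the coefficient of $E_k$ is $\gamma B_k\hP_k=A_k-I$. The terms $A_kE_k$ therefore cancel, leaving
\[
\Theta^+-\Qh=\frac1N\sum_{n=1}^NE_n=\frac1N\sum_{n=1}^Nt_nA_nd-\frac\gamma N\sum_{k=1}^NB_k(\hP_k-P)d.
\]

The first term has norm at most $2h\|d\|/(\lambda N)=2h\|d\|/\sqrt N$. For the second, reveal the samples in the order $\hP_N,\hP_{N-1},\dots,\hP_1$. The matrix $B_k$ depends only on $\hP_{k+1},\dots,\hP_N$, so $B_k\hP_kd$ has conditional mean $B_kPd$ and norm at most $h\|d\|$. By Lemma~\ref{lem:conc}(i)--(ii), the norm of the second term is $\preceq h\|d\|\sqrt{2L/N}$. If $D=1$, then $\hP_k=P$ and this term vanishes. \qed

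\subsection{Proof of Lemma~\ref{lem:new}}

By contraction, $\|Y_{n+1}-Y_n\|\le\gamma\|Y_n-Y_{n-1}\|+\|g\|/N$, so every step has norm at most $c:=h\|g\|/N$. The vector $X_n:=\hT_n(Y_n)-\hT_n(Y_{n-1})$ thus has norm at most $c$, and its mean given the past is $\bar X_n:=\T(Y_n)-\T(Y_{n-1})$. These means telescope, so summing the recursion gives
\[
\Theta^+=\Theta+g+\sum_{n=1}^NX_n=\T(Y_N)+\xi+\sum_{n=1}^N(X_n-\bar X_n).
\]
By Lemma~\ref{lem:conc}(i)--(ii), the norm of the last sum is $\preceq c\sqrt{2LN}$. Adding $\|\T(\Theta^+)-\T(Y_N)\|\le c$ proves the lemma. \qed

\end{document}
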